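# A Short Proof of ∃ℝ-Completeness for Finite-State Controllers in Multi-Environment Blind MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A *multi-environment blind MDP* asks an agent to do well in each of $n$ environments without observing anything. Bovy, Probine, Suilen, Topcu, and Jansen recently proved that deciding whether a finite-state controller can reach a given value is $\exists\mathbb{R}$-complete, even if the controller has at least $\alpha n$ memory states, for any fixed rational $\alpha\in(0,1)$. Their proof passes through constrained non-negative matrix factorization. We give a direct reduction whose correctness rests on the pigeonhole principle. We use $r$ environments to make the agent pick one of $r$ labels at random and then repeat it. This task occupies all $r$ memory states, so the two actions are independent given the label, and independence lets the remaining environments multiply variables.

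## 1 Introduction

Partially observable Markov decision processes (POMDPs) describe agents that act without knowing the current state [9]. When the model itself is uncertain, one can list several candidates and ask for a policy that performs well in all of them. The result is a multi-environment POMDP (ME-POMDP) [3].

Policies are often represented as finite-state controllers (FSCs). Bovy et al. [4] found that, for blind models, the complexity of finding a good FSC depends on how its memory size $|Q|$ compares with the number $n$ of environments. The problem is $\mathsf{NP}$-complete under the restriction $|Q|\ge n$. Their main theorem [4, Theorem 7.6] states that it is $\exists\mathbb{R}$-complete under the restriction $|Q|\ge\alpha n$, for every fixed rational $\alpha\in(0,1)$.

The difficulty is to let $\alpha$ approach $1$. A reduction must make a large memory useless while spending only about one environment per memory state.

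### Contributions

1. We give a short proof of the theorem of Bovy et al. at full strength. As in [4], the hard instances have horizon two and deterministic dynamics, and their environments differ only in rewards. The only result we import is the $\exists\mathbb{R}$-completeness of ETR-INV [1], which is also the starting point of the original proof.
2. As a by-product, we observe that for general ME-POMDPs the problem stays $\exists\mathbb{R}$-complete under any lower bound on $|Q|$ that is polynomial in $n$.

*Outline.* Sections 2 and 3 cover earlier work and definitions. Section 4 states the results and explains the reduction. Appendix A contains the complete proofs.

## 2 Related Work

The closest work is [4], which contains the only earlier proof we know of. That proof identifies two-step FSCs with matrices of bounded non-negative rank and then chains three reductions. The first turns ETR-INV into another arithmetic normal form. The second, adapted from Majumdar [10], encodes that form as a constrained factorization problem with an identity block, and relies on the classification of non-negative matrices with non-negative inverses. The third normalizes the matrix to a distribution and arranges its equality constraints into cycles of inequalities to save environments.

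Our proof needs none of these steps, but it keeps three ideas from [4]: storing the first action in the state, using one environment per inequality, and padding the instance until the ratio $|Q|/n$ reaches $\alpha$. Bovy et al. also exhaust an agent's memory with a random label in a separate result on general ME-POMDPs [4, Proposition 7.7]. There, nature draws the label and shows it to the agent, which a blind model cannot do. Our observation is that a blind agent can be forced to draw the label itself, at a cost of exactly one environment per label.

The other ingredients are standard. Duplicating variables to turn a quadratic system into a condition on two independent mixed strategies follows Hansen [8]; see also [2], and [6] for team games with limited shared randomness. The first step of Lemma A.1 is familiar from the theory of common information [7, 11]: a variable that makes two others conditionally independent determines their common part. Finally, mixtures of $n$ deterministic policies suffice in any ME-POMDP [5], which explains why the blind problem changes at $|Q|=n$.

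## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\Delta(X)$ for the distributions on a finite set $X$, $\mathbf{e}_u$ for the $u$-th standard basis vector, and $\mathbf{1}[\cdot]$ for an indicator. The class $\exists\mathbb{R}$ consists of the problems that reduce in polynomial time to the solvability over $\mathbb{R}$ of a system of polynomial equations and inequalities with rational coefficients.

### 3.1 POMDPs

**Definition 3.1 (POMDP).** A POMDP consists of finite sets $S$, $A$, $Z$ of states, actions, and observations, transitions $T\colon S\times A\to\Delta(S)$, an observation function $O\colon S\to\Delta(Z)$, rewards $R\colon S\times A\to\mathbb{R}$, an initial distribution $b\in\Delta(S)$, and a horizon $H$. It is a *blind MDP* if $Z=\{\bot\}$.

**Definition 3.2 (Time-dependent FSC).** An FSC consists of a finite memory set $Q$, a distribution $\iota\in\Delta(Q)$, and maps $\gamma_t\colon Q\times Z\to\Delta(A)$ and $\eta_t\colon Q\times Z\times A\to\Delta(Q)$ for $0\le t<H$. Its probabilities may be arbitrary real numbers in $[0,1]$.

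A run starts from $s_0\sim b$ and $q_0\sim\iota$. At time $t$ it draws
$$z_t\sim O(s_t),\quad a_t\sim\gamma_t(q_t,z_t),\quad q_{t+1}\sim\eta_t(q_t,z_t,a_t),\quad s_{t+1}\sim T(s_t,a_t).$$
Every draw uses fresh randomness. The *value* of the FSC is $\mathbb{E}\big[\sum_{t=0}^{H-1}R(s_t,a_t)\big]$.

### 3.2 Multi-Environment POMDPs

**Definition 3.3 (ME-POMDP).** A ME-POMDP is a list of $n$ POMDPs, called *environments*, that share $S$, $A$, $Z$, and $H$. Environment $i$ has its own $T_i$, $O_i$, $R_i$, and $b_i$. If $Z=\{\bot\}$, we call the list a *ME-BlindMDP*.

### 3.3 Decision Problems and Encodings

Models are given by tables of rationals in binary, and the horizon is given in unary. The parameter $\alpha$ below is a fixed positive rational.

**Problem 1 ($\alpha$-FSC value problem [4]).** The input is a ME-POMDP with $n$ environments, a rational $B$, and a memory size $|Q|\ge\alpha n$ that is polynomial in the size of the model. Decide whether some FSC with $|Q|$ memory states has value at least $B$ in every environment.

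**Problem 2 (ETR-INV).** The input is a list of equations in variables $x_1,\dots,x_k$, each of the form $x_u=1$, $x_u+x_v=x_w$, or $x_ux_v=1$. Decide whether they have a common solution in $[1/2,2]^k$.

ETR-INV is $\exists\mathbb{R}$-complete [1, Theorem 7].

## 4 Policies with Finite Memory

We now state the results and sketch the arguments. Appendix A proves both in full.

*Blind MDPs.* A blind agent can correlate its two actions only through its memory state. We give that state another job.

**Theorem 4.1 (Bovy et al. [4]).** *Let $\alpha\in(0,1)$ be a fixed rational. On ME-BlindMDPs, the $\alpha$-FSC value problem is $\exists\mathbb{R}$-complete.*

*Proof Sketch.* The agent has $r$ memory states and plays two actions $(c,X)$ and $(d,Y)$, where $c,d\in[r]$ are labels and $X,Y$ are points of $\mathbb{R}^k$. For each label $\ell$, one environment demands $\mathbb{P}[c=d=\ell]\ge1/r$. Together these demands force the memory state to be the label, up to renaming. Given $c=1$, the points are therefore independent, so $X_uY_v$ has conditional mean equal to the product of the conditional means. Another $m$ environments can then check that these means solve an ETR-INV instance. Since $m$ does not depend on $r$, we can take $r\ge\alpha(r+m)$. ∎

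The proof is short because the $r$ lower bounds $1/r$ add up to one, so all of them must be tight. They exclude mismatched labels and fix the normalization with no further constraints.

*General POMDPs.* If nature supplies the label, as in [4, Proposition 7.7], a single environment can check that the agent repeats it. This extends that result, which is stated for $\alpha=1$.

**Proposition 4.2.** *On ME-POMDPs, the $\alpha$-FSC value problem is $\exists\mathbb{R}$-complete for every fixed rational $\alpha>0$. The same holds with $|Q|\ge g(n)$ in place of $|Q|\ge\alpha n$, for any fixed polynomial $g$.*

*Proof Sketch.* The construction now has $m+1$ environments, however large $r$ is. ∎

Bovy et al. ask whether some lower bound on $|Q|$ makes the general problem $\mathsf{NP}$-complete. Unless $\mathsf{NP}=\exists\mathbb{R}$, no polynomial in $n$ does.

## 5 Conclusion

The $\exists\mathbb{R}$-hardness of FSC synthesis in ME-BlindMDPs follows from two facts: independent actions can express quadratic equations, and $r$ environments can use up $r$ memory states. Our reduction leaves a gap $n-|Q|=m$ that grows with the instance. It does not address a constant gap, such as $|Q|=n-1$.

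## A Proofs for Section 4

### A.1 Finite-State Controllers in ME-BlindMDPs

#### A.1.1 Supporting result for Theorem 4.1

**Lemma A.1.** *Let $c,d,q$ be random variables with values in $[r]$ such that $c$ and $d$ are independent given $q$. Suppose that $\mathbb{P}[c=d=\ell]\ge1/r$ for every $\ell\in[r]$. Then $c$ is uniform, and $c=\sigma(q)$ almost surely for some permutation $\sigma$ of $[r]$.*

*Proof.* The $r$ events $\{c=d=\ell\}$ are disjoint, so each has probability exactly $1/r$. Hence $c$ is uniform and $c=d$ almost surely.

Condition on a value of $q$ that has positive probability. Then $c$ is constant. Indeed, if $c$ could take two values $\ell\ne\ell'$, so could $d$, and by independence $(c,d)=(\ell,\ell')$ would have positive probability. Thus $c=\sigma(q)$ almost surely for some map $\sigma\colon[r]\to[r]$. This map is onto because $c$ is uniform, so it is a permutation. ∎

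#### A.1.2 Proof of Theorem 4.1

*The inequalities.* Fix an ETR-INV instance in variables $x=(x_1,\dots,x_k)$, with $k\ge1$. Introduce a second vector $y$, add the equations $x_u=y_u$ for $u\in[k]$, and replace each equation $x_ux_v=1$ by $x_uy_v=1$. Write each equation as two inequalities and include the bounds $1/2\le x_u\le2$. We obtain a system
$$p_j(x,y)\ge0\qquad(j\in[m])\tag{1}$$
that is solvable exactly when the instance is. Each $p_j$ is a linear combination of monomials $1$, $x_u$, $y_v$, and $x_uy_v$. Therefore, for independent random vectors $X,Y$ with finitely many values,
$$\mathbb{E}[p_j(X,Y)]=p_j(\mathbb{E}X,\mathbb{E}Y).\tag{2}$$

*The ME-BlindMDP.* Set
$$r=\Big\lceil\frac{\alpha m}{1-\alpha}\Big\rceil,\qquad W=\{\mathbf{0},\,2k\mathbf{e}_1,\dots,2k\mathbf{e}_k\},\qquad A=[r]\times W.$$
The states are the elements of $A$ and one initial state, in which all rewards are zero. Playing action $a$ always leads to state $a$, and the horizon is $2$. Write $s_1=a_0=(c,X)$ and $a_1=(d,Y)$. The environments differ only in the reward for the pair $(s_1,a_1)$:

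- For each $\ell\in[r]$, a *label environment* pays $\mathbf{1}[c=d=\ell]-1/r$.
- For each $j\in[m]$, a *constraint environment* pays $\mathbf{1}[c=1]\cdot p_j(X,Y)$.

Take $Q=[r]$ and $B=0$. There are $n=r+m$ environments, and $(1-\alpha)r\ge\alpha m$ gives $\alpha n\le|Q|\le n$. Since $\alpha$ is fixed, $r=O(m)$ and the construction takes polynomial time. We claim that (1) is solvable if and only if some FSC with memory $Q$ has non-negative value in every environment.

($\Longrightarrow$) Let $(x,y)$ solve (1), so that $y=x\in[1/2,2]^k$. Let $\mu\in\Delta(W)$ put mass $x_u/(2k)\le1/k$ on $2k\mathbf{e}_u$ for each $u$, and the remaining mass on $\mathbf{0}$. Its mean is $x$. The FSC draws its memory state uniformly and never changes it. At both steps it plays that state as its label, together with a fresh sample from $\mu$. Every label environment has value $0$. By (2), constraint environment $j$ has value $p_j(x,y)/r\ge0$.

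($\Longleftarrow$) Take an FSC with non-negative value in every environment. The law of its run is the same in all of them. Since $a_1$ is drawn from $\gamma_1(q_1,\bot)$, the pairs $(c,X)$ and $(d,Y)$ are independent given $q_1$. The label environments give $\mathbb{P}[c=d=\ell]\ge1/r$ for all $\ell$. By Lemma A.1, the event $\{c=1\}$ has probability $1/r$ and agrees almost surely with $\{q_1=\sigma^{-1}(1)\}$. Hence $X$ and $Y$ are independent given $c=1$.

Put $x=\mathbb{E}[X\mid c=1]$ and $y=\mathbb{E}[Y\mid c=1]$. For each $j$, constraint environment $j$ and (2) give
$$0\le\mathbb{E}\big[\mathbf{1}[c=1]\,p_j(X,Y)\big]=\tfrac1r\,p_j(x,y).$$
Thus $(x,y)$ solves (1), which proves hardness.

*Membership.* The following standard encoding works for every ME-POMDP. Introduce a real variable for each entry of $\iota$, $\gamma_t$, and $\eta_t$, and require these entries to form distributions. Add variables $V_{i,t}(s,q)$, with $V_{i,H}(s,q)=0$ and, for $0\le t<H$,
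$$V_{i,t}(s,q)=\sum_{z,a}O_i(s)(z)\,\gamma_t(q,z)(a)\Big(R_i(s,a)+\sum_{s',q'}T_i(s,a)(s')\,\eta_t(q,z,a)(q')\,V_{i,t+1}(s',q')\Big).$$
By backward induction, $V_{i,t}(s,q)$ is the expected reward collected in environment $i$ from time $t$ onward, starting in $(s,q)$. Finally, require $\sum_{s,q}b_i(s)\,\iota(q)\,V_{i,0}(s,q)\ge B$ for each $i\in[n]$. This system has polynomial size, and it is solvable exactly when the desired FSC exists. ∎

### A.2 Finite-State Controllers in General ME-POMDPs

*Proof of Proposition 4.2.* Membership was shown above. For hardness it suffices to treat the bound $|Q|\ge g(n)$, which includes $g(n)=\alpha n$. Keep system (1), the set $W$, the horizon $2$, and $B=0$. Take $r=\max\{1,\lceil g(m+1)\rceil\}$, $A=[r]\times W$, and $Q=[r]$.

The state set is now $[r]\cup A$. The initial state $c$ is uniform on $[r]$, emits the observation $c$, and gives no reward. From it, any action with second component $X$ leads to the state $(c,X)$. States in $A$ are absorbing and emit $\bot$. Write $s_1=(c,X)$ and $a_1=(d,Y)$. Keep the $m$ constraint environments, and replace the label environments by one that pays $-\mathbf{1}[c\ne d]$. Then $n=m+1$ and $g(n)\le|Q|\le|S|$, and the construction takes polynomial time.

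($\Longrightarrow$) Given a solution $(x,y)$ of (1), the FSC stores the observation $c$, plays $d=c$, and draws $X$ and $Y$ independently from $\mu$ as before. Its value is $0$ in the new environment and $p_j(x,y)/r\ge0$ in constraint environment $j$.

($\Longleftarrow$) Non-negative value in the new environment forces $c=d$ almost surely, so $\mathbb{P}[c=d=\ell]=1/r$ for every $\ell$. Since $z_1=\bot$, the pairs $(c,X)$ and $(d,Y)$ are independent given $q_1$. The argument of Appendix A.1.2 now yields a solution of (1). ∎
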